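# Residues Need Memory: Tight Overhead Bounds for Deterministic Privacy Filters with Gaussian Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regehr et al. introduced residue filters. One of them, the Gaussian DP (GDP) residue filter, stores a single number and is asymptotically lossless on worst-case pure DP queries. We determine how far this extends. We consider deterministic filters that see only the privacy loss distributions of the queries. A filter has *overhead* $C$ if it accepts every sequence whose exact composition is $\mu$-GDP and guarantees $\sqrt{C}\mu$-GDP under full adaptivity.

For every finite family of GDP queries, we compute the limiting overhead of the GDP residue filter as $\mu\to\infty$, and show that no residue filter with totally-ordered budgets does better. For sequences of at most $k$ symmetric $\varepsilon$-DP queries, with $\varepsilon\le1$ and $\mu$ fixed, the best overhead of such a filter is $(\frac12+o(1))\ln k$. The GDP residue filter attains this too.

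Finally, we find how much memory it takes to do better on these sequences. For small enough $\varepsilon$, large enough $\mu$ and $k\to\infty$, overhead $C$ costs $\Theta\big(\ln^2k/\sqrt{C(C-1)}\big)$ bits, provided that $C$ is bounded away from $1$ and is at most $\frac13\ln k$. A geometric grid of Rényi orders achieves this bound.

## 1 Introduction

A privacy filter [RRUV16] allows an analyst to choose the privacy parameters of each query after seeing earlier answers. It halts the interaction before a fixed budget is exceeded. The standard filters for pure DP [RRUV16], Rényi DP [FZ21], approximate zCDP [WRRW23] and GDP [ST22, KTH23] each keep one or two numbers. A small state matters in individual accounting [FZ21, KTH23], where every record has its own filter.

Exact accounting instead tracks a whole privacy loss distribution (PLD). Regehr, Hu, Leeman, Manurangsi, Tholoniat and Lécuyer [RHL+26] and Tran, Koskela, Räisä and Honkela [TKRH26] showed that comparing the composed PLD with the budget does not give a valid filter in general. Regehr et al. therefore proposed *residue filters*. These maintain a remaining budget which, composed with the latest query, fits inside the previous budget.

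Their main example keeps the remaining budget Gaussian, so its state is again one number. For random sequences of randomized responses, it accepts asymptotically as many queries as exact non-adaptive accounting does. They ask for residue filters with vanishing overhead in other applications.

The budgets in that example form a chain in the Blackwell order. One could hope that a better chain, or a few chains, would handle richer queries. We show that for Gaussian guarantees this is not so, and we quantify what is needed instead. Our results concern deterministic filters that see only PLDs.

- In §4 we develop a lower bound technique. The Bellman equation of [RHL+26] attaches a residue to each state of any valid filter. We give an adversary that forces waste unless these residues are far from totally-ordered.
- In §5 we find the limiting overhead of the GDP residue filter on every finite family of GDP queries. No filter whose residues lie on $o(\mu^2)$ chains improves on it.
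- In §6 we show that its worst-case overhead on $k$ symmetric $\varepsilon$-DP queries is $(\frac12+o(1))\ln k$, for fixed $\varepsilon\le1$ and $\mu$. This is optimal even with $k^{o(1)}$ chains.
- In §7 we determine the trade-off between overhead and memory for small symmetric queries and large budgets, up to a constant factor in the number of bits.

We know of no earlier memory lower bound for privacy filters. Taylor, Vippathalla and Coon [TVC26] separate filters by the information they may read, rather than by what they store. Epasto, Lyu and Manurangsi [ELM26] prove space lower bounds for private algorithms themselves.

Several of our ingredients have antecedents. Tracking a grid of Rényi orders is standard [ACG+16, Mir17], and the price that governs Gaussian residues is a variant of the zCDP parameter [BS16]. That Rényi divergences decide the Blackwell order for long compositions is due to Mu, Pomatto, Strack and Tamuz [MPST21]; we prove the versions we need. Our adversary is inspired by lower bounds for deterministic approximate counting [ABJ+22, Wan25]. In particular, we borrow Wang's observation that a small-memory counter incurs error at every count that is not extremal for some state.

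## 2 Overview of Results and Techniques

We state the results informally here. Formal definitions are in §3.

### 2.1 Background

Write $G_\mu$ for the PLD of the $\mu$-GDP Gaussian mechanism. A filter has overhead $C$ if it accepts all sequences whose composed PLD is dominated by $G_\mu$, while its own fully adaptive cost is dominated by $G_{\sqrt C\mu}$. Squared GDP parameters add, so $C$ plays the role that the ratio of query counts plays in [RHL+26].

The *width* of a filter is the number of chains needed to cover its residues. A residue filter with totally-ordered budgets has width one, even if it stores a real number exactly. A filter with $b$ bits of memory has width at most $2^b$.

### 2.2 Gaussian Residues are the Best Ordered Residues

Let $\rho_\alpha(L)$ be the order-$\alpha$ Rényi divergence of a query $L$, scaled so that $\rho_\alpha(G_\mu)=\mu^2$. Let $\rho(L)=\sup_\alpha\rho_\alpha(L)$. We show that, at a large budget, the GDP residue filter charges essentially $\rho(L)$. It thus pays a sum of suprema, whereas Rényi divergences only force the supremum of the sum. No other chain of budgets avoids this gap.

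**Theorem (Informal, see Theorem 1).** *For a finite family of nontrivial GDP queries and $\mu\to\infty$, the best overhead of a filter of width $o(\mu^2)$ tends to*
$$\sup\frac{\rho(L_1)+\dots+\rho(L_t)}{\rho(L_1\oplus\dots\oplus L_t)},$$
*where the supremum is over sequences from the family. The GDP residue filter attains this value.*

All randomized responses peak at order $1/2$, which explains the positive result of [RHL+26]. For one randomized response together with one subsampled Gaussian, the ratio tends to $2$ as the sampling rate tends to zero.

### 2.3 How Much Can Ordered Residues Lose?

A subsampled randomized response has a Rényi curve with a single peak, which can be placed at any large order. Spreading such peaks over many scales gives the worst case.

**Theorem (Informal, see Theorem 2).** *Fix $\varepsilon\le1$ and $\mu$. On at most $k$ symmetric $\varepsilon$-DP queries, the best overhead of a filter of width $k^{o(1)}$ is $(\frac12+o(1))\ln k$. The GDP residue filter attains it.*

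### 2.4 Low Overhead Costs Memory

For small queries and large budgets, a filter with a larger state can make the overhead close to one.

**Theorem (Informal, see Theorem 3).** *Let $1+\gamma\le C\le\frac13\ln k$, with $\varepsilon$ small and $\mu$ large in terms of $\gamma$, and let $k\to\infty$. Overhead $C$ on at most $k$ symmetric $\varepsilon$-DP queries needs, and can be achieved with, $\Theta\big(\ln^2k/\sqrt{C(C-1)}\big)$ bits.*

All three lower bounds use one adversary. It reads the filter's residue at $d$ Rényi orders, which gives a vector of $d$ charges. It then moves a target along the diagonal, starting from a random offset. It spends on coordinate $i$ only when the target is about to overtake the $i$-th charge.

If the filter has few possible charge vectors, none of them is likely to meet the target in many coordinates at once. The adversary thus pays for a few coordinates in each round, while the filter is charged for all of them.

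## 3 Preliminaries

We follow the notation of [RHL+26]. The PLD of a pair $(P,Q)$ is the law $L$ of $Z=\ln\frac{dP}{dQ}$ under $P$. It is *symmetric* if $(Q,P)$ has the same PLD. Its hockey-stick curve is
$$h_L(x)=\mathbb E_{Z\sim L}[(1-xe^{-Z})_+].$$
The Blackwell order $L\preceq L'$ is equivalent to $h_L\le h_{L'}$ on $(0,\infty)$. Composition is convolution, written $\oplus$. It is monotone in each argument, and its identity $\mathrm{Id}$ is the least PLD.

We write $G_\mu=N(\mu^2/2,\mu^2)$, and $R_\varepsilon$ for the PLD of $\varepsilon$-DP randomized response. A query is $\mu$-GDP [DRS22] if $L\preceq G_\mu$, and is a *GDP query* if this holds for some $\mu$. It is $\varepsilon$-DP if $L\preceq R_\varepsilon$. Let $\mathcal L_\varepsilon$ be the set of symmetric $\varepsilon$-DP PLDs. A *batch* is a finite sequence of queries, and its PLD is their composition.

**Definition 1.** A *filter* for a query family $\mathcal L$ consists of a set of states, an initial state $s_0$, and a partial map $U$. In state $s$, it accepts $L\in\mathcal L$ and moves to $U(s,L)$ if this is defined. Otherwise it halts. The query $\mathrm{Id}$ is always accepted and leaves the state unchanged. We assume every state is reachable. The *memory* is the binary logarithm of the number of states.

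Let $\mathrm{PLD}(s)$ be the Blackwell supremum of the PLDs of all fully adaptive interactions started in state $s$. The filter is *free for $B$* if $\mathrm{PLD}(s_0)\preceq B$.

**Proposition 1** ([RHL+26, Lemmas 2 and 3]). *We have $\mathrm{PLD}(s)=\sup_L\{L\oplus\mathrm{PLD}(U(s,L))\}$, where $L$ ranges over the queries accepted in state $s$. Moreover, $\mathrm{PLD}(s)$ is already the supremum over interactions of bounded length.*

**Definition 2.** A *residue assignment for $B$* gives each state a PLD $B_s$ such that $B_{s_0}\preceq B$ and
$$L\oplus B_{U(s,L)}\preceq B_s\qquad\text{whenever }U(s,L)\text{ is defined.}\tag{1}$$
The *width* of a filter that is free for $B$ is the least number of chains that cover $\{B_s\}$, minimized over residue assignments for $B$.

By Proposition 1, every free filter has the residue assignment $B_s=\mathrm{PLD}(s)$. Hence its width is at most its number of states. In a residue filter of [RHL+26], the states are themselves PLDs satisfying (1), so totally-ordered budgets give width one.

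In particular, the *GDP residue filter* has width one. In state $G_\nu$ it accepts any $L\preceq G_\nu$ and moves to $G_{\nu'}$, where $\nu'$ is the largest value with $L\oplus G_{\nu'}\preceq G_\nu$. It is free for its initial state [RHL+26, Theorems 7 and 11].

**Definition 3.** A filter has *overhead $C$ on $(\mathcal L,\mu,k)$* if it is free for $G_{\sqrt C\mu}$ and accepts every sequence of at most $k$ queries from $\mathcal L$ whose composition is dominated by $G_\mu$. Its width is measured for the budget $G_{\sqrt C\mu}$.

For a GDP query $L$ and $\alpha\in\mathbb R$, define
$$\psi_L(\alpha)=\ln\mathbb E_{Z\sim L}[e^{(\alpha-1)Z}],\qquad\rho_\alpha(L)=\frac{2\psi_L(\alpha)}{\alpha(\alpha-1)},\qquad\rho(L)=\sup_\alpha\rho_\alpha(L).$$
The function $\psi_L$ is smooth and convex, and it vanishes at $0$ and $1$. We define $\rho_0$ and $\rho_1$ by continuity.

**Proposition 2.**

1. *Each $\rho_\alpha$ is non-negative, additive under $\oplus$ and monotone under $\preceq$. Also $\rho_\alpha(G_\mu)=\mu^2$.*
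2. *If $L$ is symmetric, then $\rho_\alpha(L)=\rho_{1-\alpha}(L)$.*
3. *We have $\rho_\alpha(L)=\psi_L''(\xi)$ for some $\xi$ in the convex hull of $\{0,1,\alpha\}$.*
4. *Let $L$ be $\varepsilon$-DP. Then $\rho(L)\le\varepsilon^2$, and $\rho_\alpha(L)\le2\varepsilon/\alpha$ for $\alpha>1$. Moreover $\rho_\alpha(L)\le e^{2\varepsilon D}\rho_{\alpha'}(L)$, where $D$ is the diameter of $\{0,1,\alpha,\alpha'\}$.*

*Proof.* We have $e^{\psi_L(\alpha)}=\mathbb E_Q[(dP/dQ)^\alpha]$. Parts 1 and 2 follow from this formula, independence, and data processing for the convex function $w^\alpha/(\alpha(\alpha-1))$. Part 3 is the mean value theorem for the second divided difference of $\psi_L$ at $0,1,\alpha$.

In part 4, $|Z|\le\varepsilon$, so $\psi_L(\alpha)\le(\alpha-1)\varepsilon$ for $\alpha>1$. The derivatives $\psi_L''$ and $\psi_L'''$ are the second and third central moments of $Z$ under an exponential tilt. Hence $\psi_L''\le\varepsilon^2$ and $|\psi_L'''|\le2\varepsilon\psi_L''$. Now apply part 3. ∎

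## 4 Moving-Target Adversaries

In the following lemma, the analyst chooses a set $S\subseteq[d]$ in each of $T$ rounds. The corresponding batch costs at least $b$ at each of $d$ orders, and a further $\tau$ at the orders in $S$.

**Lemma 1.** *Let a filter be free for $G_{\sqrt V}$ and have width $W$. Fix positive integers $d,n,m,r,T$, orders $\alpha_1,\dots,\alpha_d$, and reals $b\ge0$ and $\tau>0$. For each $S\subseteq[d]$, let $A_S$ be a batch with*
$$\rho_{\alpha_i}(A_S)\ge b+\tau\mathbf 1[i\in S]\qquad\text{for all }i\in[d].$$
*Suppose the filter accepts $A_{S_1},\dots,A_{S_T}$ whenever each $i$ lies in at most $n$ of the sets. If $V<bT+\tau(T-m)$, then*
$$W\ge\frac{dn/T-r}{d\,(dV/\tau+1)}\Big(\frac md\Big)^{r+1}.$$

*Proof.* Assume $W$ is finite, and fix a residue assignment covered by $W$ chains. Every $B_s$ is dominated by $G_{\sqrt V}$. For a state $s$ and a time $t\ge0$, define the charge vector $x(s,t)\in\mathbb Z^d$ by
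$$x_i(s,t)=\Big\lfloor\frac{V-\rho_{\alpha_i}(B_s)-bt}{\tau}\Big\rfloor.$$
Let $X_t$ be the set of those vectors $x(s,t)$ that have no negative coordinate.

By monotonicity of $\rho_\alpha$, a chain of residues maps to a chain in the coordinatewise order. Distinct vectors of $X_t$ in such a chain have distinct coordinate sums, all in $[0,dV/\tau]$. Therefore
$$|X_t|\le W(dV/\tau+1).\tag{2}$$

During a run, let $x(t)$ be the charge vector after $t$ batches. Then $x(0)\ge0$. Condition (1) and additivity give
$$x_i(t+1)\ge x_i(t)+\mathbf 1[i\in S_{t+1}].\tag{3}$$
In particular, $x(t)\in X_t$.

Draw $y_1,\dots,y_d$ independently and uniformly from $[m]$. Call $i$ *active* at time $t$ if it lies in fewer than $n$ of $S_1,\dots,S_t$. The adversary plays
$$S_{t+1}=\{i:\ i\text{ is active at time }t\text{ and }x_i(t)=t-y_i\}.$$
No index is used more than $n$ times, so the filter accepts all $T$ batches.

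We claim that every active $i$ satisfies $x_i(t)\ge t-y_i$. This holds at time $0$. If it holds strictly at time $t$, integrality and (3) give it at time $t+1$. If it holds with equality, then $i\in S_{t+1}$, and (3) again gives it at time $t+1$.

An index active at time $T$ would thus satisfy $T-m\le x_i(T)\le(V-bT)/\tau$, contrary to hypothesis. So every index is used exactly $n$ times, and $\sum_t|S_t|=dn$ for every $y$.

If $|S_{t+1}|>r$, then some vector in $X_t$ agrees with $(t-y_i)_{i\in[d]}$ in $r+1$ coordinates. The set $X_t$ does not depend on $y$. By a union bound, this event has probability at most $|X_t|(d/m)^{r+1}$. Taking expectations and using (2),
$$dn\le T\Big(r+d\,W(dV/\tau+1)(d/m)^{r+1}\Big).$$
Rearranging completes the proof. ∎

The case $r=1$ shows that a narrow filter has to add up the peak costs of different batches, wherever their peaks lie.

**Corollary 1.** *Let $\eta\in(0,1/4)$, and let $A_1,\dots,A_d$ be batches with $\rho(A_i)\ge\tau>0$. Let a filter be free for $G_{\sqrt V}$ with width $W\le\eta^3n/(2d^3)$. If it accepts every concatenation that uses each $A_i$ at most $n$ times, then $V\ge(1-4\eta)\tau dn$.*

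*Proof.* Put $\tau'=(1-\eta)\tau$ and choose $\alpha_i$ with $\rho_{\alpha_i}(A_i)\ge\tau'$. Let $A_S$ be the concatenation of the $A_i$ with $i\in S$. Take
$$b=0,\qquad r=1,\qquad T=\lfloor(1-\eta)dn\rfloor,\qquad m=\lceil\eta dn\rceil.$$
Since $W\ge1$, we have $\eta dn\ge2$, and so $T-m\ge(1-3\eta)dn$. If the conclusion fails, then $V<\tau'(T-m)$. Lemma 1, with $\tau'$ in place of $\tau$, then gives
$$W>\frac{\eta}{2d^3n}(\eta n)^2,$$
a contradiction. ∎

## 5 Characterizing the GDP Residue Filter

By Proposition 2, any Gaussian residue must charge a query at least $\rho(L)$ in squared budget. The next lemma shows that little more is needed. Regehr et al. obtain the limiting charge for randomized response [RHL+26, Theorem 12]. The proof for general queries is in Appendix A.

**Lemma 2.** *Let $L$ be a GDP query, $\sigma=\rho(L)$ and $\eta\in(0,1]$. If $v\ge8\sigma e^\sigma/\eta$, then*
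$$L\oplus G_{\sqrt v}\preceq G_{\sqrt{v+(1+\eta)\sigma}}.$$

**Corollary 2.** *Let $\eta\in(0,1]$, and let $L_1,\dots,L_t$ be GDP queries with $\rho(L_j)\le\sigma$. If*
$$V\ge(1+\eta)\sum_j\rho(L_j)+8\sigma e^\sigma/\eta,$$
*then the GDP residue filter started at $G_{\sqrt V}$ accepts them all. In particular, $L_1\oplus\dots\oplus L_t\preceq G_{\sqrt V}$.*

*Proof.* Apply Lemma 2 with $v=V-(1+\eta)\rho(L_1)$. It shows that $L_1$ is accepted and leaves a squared budget of at least $v$. Continue by induction. The last claim follows from (1). ∎

For a finite non-empty family $\mathcal L$ of GDP queries other than $\mathrm{Id}$, put
$$\kappa(\mathcal L)=\sup_{t\ge1,\ L_1,\dots,L_t\in\mathcal L}\frac{\rho(L_1)+\dots+\rho(L_t)}{\rho(L_1\oplus\dots\oplus L_t)}.$$
The denominator is at least the contribution of any one query type to the numerator. Thus $1\le\kappa(\mathcal L)\le|\mathcal L|$.

**Theorem 1.** *Fix such a family $\mathcal L$ and let $\mu\to\infty$.*

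1. *With a suitable initial budget, the GDP residue filter has overhead $\kappa(\mathcal L)+o(1)$ on $(\mathcal L,\mu,\infty)$.*
2. *If filters of width $o(\mu^2)$ have overhead $C_\mu$ on $(\mathcal L,\mu,\infty)$, then $C_\mu\ge\kappa(\mathcal L)-o(1)$.*

*Proof.* Write $\kappa=\kappa(\mathcal L)$ and fix $\eta\in(0,1/4)$. A sequence dominated by $G_\mu$ has $\sum_j\rho(L_j)\le\kappa\mu^2$. By Corollary 2, squared budget $(1+\eta)\kappa\mu^2+O_{\eta,\mathcal L}(1)$ suffices to accept it. Letting $\eta\to0$ gives part 1.

For part 2, put $\tau=\max_{L\in\mathcal L}\rho(L)/\eta$. A batch of $\lceil\tau/\rho(L)\rceil$ copies of $L$ has $\rho$-value in $[\tau,(1+\eta)\tau]$.

Choose a sequence whose ratio is at least $(1-\eta)\kappa$. Repeating the sequence does not change this ratio. Repeat it many times, divide the copies of each $L$ into batches as above, and discard the leftovers. With enough repetitions, the leftovers carry at most an $\eta$ fraction of the numerator. We obtain batches $A_1,\dots,A_d$, independent of $\mu$, with $\rho(A_i)\ge\tau$ and
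$$\sigma:=\rho(A_1\oplus\dots\oplus A_d)\le\frac{(1+\eta)\tau d}{(1-\eta)^2\kappa}.$$

Let
$$n=\Big\lfloor\frac{\mu^2-8\sigma e^\sigma/\eta}{(1+\eta)\sigma}\Big\rfloor.$$
By Corollary 2, $n$ copies of $A_1\oplus\dots\oplus A_d$ are dominated by $G_\mu$. The filter must therefore accept every concatenation that uses each batch at most $n$ times.

Its width is $o(n)$, so Corollary 1 gives $C_\mu\mu^2\ge(1-4\eta)\tau dn$ for large $\mu$. Hence
$$\liminf_{\mu\to\infty}C_\mu\ge\frac{(1-4\eta)(1-\eta)^2}{(1+\eta)^2}\,\kappa.$$
Let $\eta\to0$. ∎

The estimate in [RHL+26, Theorem 12] implies $\rho(R_\varepsilon)=8\ln\cosh(\varepsilon/2)=\rho_{1/2}(R_\varepsilon)$. So every finite family of randomized responses has $\kappa=1$. Adding a step of private gradient descent changes this.

**Corollary 3.** *Fix $\varepsilon,\nu>0$. Let $L_q$ be the PLD of the pair $\big((1-q)N(0,1)+qN(\nu,1),\,N(0,1)\big)$. Then $\kappa(\{R_\varepsilon,L_q\})\to2$ as $q\downarrow0$.*

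*Proof.* We have $L_q\preceq G_\nu$, and $\psi_{L_q}(\alpha)\ge\alpha\ln q+\nu^2\alpha(\alpha-1)/2$ for $\alpha>1$. Hence $\rho(L_q)=\nu^2$.

Revealing the sampling coin gives $L_q\preceq(1-q)\mathrm{Id}+qG_\nu$. So, for fixed $K\ge1$, $\rho_\alpha(L_q)\to0$ uniformly on $|\alpha-\frac12|\le K$. Outside this interval, $\rho_\alpha(R_\varepsilon)\le2\varepsilon/K$. Letting $K$ grow,
$$\sup_\alpha\Big(\frac{\rho_\alpha(R_\varepsilon)}{\rho(R_\varepsilon)}+\frac{\rho_\alpha(L_q)}{\rho(L_q)}\Big)\longrightarrow1.$$
Now use the two queries with multiplicities asymptotically proportional to $1/\rho(R_\varepsilon)$ and $1/\rho(L_q)$. ∎

## 6 Worst-Case Overhead of Narrow Filters

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and $\mu>0$, and let $k\to\infty$.*

1. *With a suitable initial budget, the GDP residue filter has overhead $(\frac12+o(1))\ln k$ on $(\mathcal L_\varepsilon,\mu,k)$.*
2. *For each $\gamma\in(0,\frac12)$ there is $\beta>0$, depending only on $\gamma$, with the following property. For all large $k$, every filter with overhead $(\frac12-\gamma)\ln k$ on $(\mathcal L_\varepsilon,\mu,k)$ has width greater than $k^\beta$.*

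Both parts involve the curves
$$\omega_\theta(\alpha)=\frac{4\theta(\alpha-\theta)_+}{\alpha^2},\qquad\alpha,\theta>0.$$
The curve $\omega_\theta$ is a unimodal function of $\alpha/\theta$, with maximum $1$ at $\alpha=2\theta$. The constant $\frac12$ in the theorem comes from the identity $\int_0^\infty\omega_\theta(\alpha)\,d\alpha/\alpha=2$. Comparing a sum with this integral gives
$$\sum_{i\in\mathbb Z}\omega_{\theta e^{\eta i}}(\alpha)\le\frac2\eta+1\qquad(\eta>0).\tag{4}$$

### 6.1 Upper Bound

*Proof of Theorem 2, part 1.* Consider at most $k$ queries $L_j\in\mathcal L_\varepsilon$ whose composition is dominated by $G_\mu$. Then $\sum_j\rho_\alpha(L_j)\le\mu^2$ for every $\alpha$. By Proposition 2, $\rho(L_j)$ is attained at some $\alpha_j\ge\frac12$. Fix $K\ge4$ and split the queries into three groups.

If $\alpha_j\le K$, then $\rho(L_j)\le e^{2K}\rho_2(L_j)$. These queries contribute at most $e^{2K}\mu^2$ to $\sum_j\rho(L_j)$.

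If $\alpha_j\ge k$, then $\rho(L_j)\le2/k$. These queries contribute at most $2$.

Now let $K<\alpha_j<k$. On $(1,\infty)$, the convex function $\psi_{L_j}$ lies below the parabola $\rho(L_j)\alpha(\alpha-1)/2$ and touches it at $\alpha_j$. It therefore lies above the parabola's tangent at $\alpha_j$. For $\alpha\ge\alpha_j/2$, this gives
$$\rho_\alpha(L_j)\ge\rho(L_j)\Big(1-\frac{(\alpha-\alpha_j)^2}{\alpha(\alpha-1)}\Big)\ge\rho(L_j)\Big(\omega_{\alpha_j/2}(\alpha)-\frac2\alpha\Big).$$
The final bound holds trivially for $0<\alpha<\alpha_j/2$. Integrating,
$$\int_{K/2}^{Kk}\rho_\alpha(L_j)\,\frac{d\alpha}\alpha\ge\Big(2-\frac6K\Big)\rho(L_j).$$
So this group contributes at most $\mu^2\ln(2k)/(2-6/K)$.

As $K$ is arbitrary, $\sum_j\rho(L_j)\le(\frac12+o(1))\mu^2\ln k$. Apply Corollary 2 with $\sigma=1$ and $\eta$ arbitrarily small. ∎

### 6.2 Hard Queries

For $a\in(0,1]$ and $\ell\ge4$, let $J_{\ell,a}$ put mass $e^{-\ell}$ at $a$, mass $e^{-\ell-a}$ at $-a$, and the remaining mass at $0$. This is the PLD of a mechanism that runs $a$-DP randomized response with probability $e^{-\ell}(1+e^{-a})$ and otherwise outputs $\bot$. It belongs to $\mathcal L_a$.

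Its Rényi curve is nearly a multiple of $\omega_{\ell/a}$. Batches of such queries can therefore imitate non-negative combinations of these curves. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $\ln k\ge4$ and $\tau>0$. Let $F=\sum_{j=1}^Nw_j\omega_{\theta_j}$, where $w_j\ge0$ and $F\le K$. Suppose $\theta_j=\ell_j/a_j$ with $\ell_j\ge\ln k$ and $a_j\in(0,1]$, and put $u_j=a_j/(2\theta_j)$. Let $A$ consist of $\lfloor\tau w_j/u_j\rfloor$ copies of $J_{\ell_j,a_j}$ for each $j$. Then $A$ has at most $\tau NK/\min_ju_j$ queries, and for all $\alpha\ge\frac12$,*
$$\Big|\frac{\rho_\alpha(A)}\tau-F(\alpha)\Big|\le64K\Big(\frac1{\ln k}+\frac N{k^{1/3}}\Big)+\frac{N\max_ju_j}\tau.$$

We call $A$ the *realization* of $\tau F$. In each use below, $K=O(1)$, $N=O(\ln k)$ and $\max_ju_j/\tau\le k^{-\Omega(1)}$. The error is then $o(1)$.

### 6.3 Lower Bound

*Proof of Theorem 2, part 2.* Fix $\eta\in(0,1/10)$ and set
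$$d=\Big\lfloor\frac{(1-3\eta)\ln k}\eta\Big\rfloor,\qquad n=\lfloor k^\eta\rfloor,\qquad\tau=\frac{\eta\mu^2}{(2+5\eta)n}.$$
For $i\in[d]$, let $\theta_i=k^{2\eta}e^{\eta i}\le k^{1-\eta}$. Let $A_i$ realize $\tau\omega_{\theta_i}$, with $a_i=\varepsilon$ and $\ell_i=\varepsilon\theta_i$. Here $\frac\varepsilon2k^{\eta-1}\le u_i\le k^{-2\eta}$.

The concatenation of the $A_i$ realizes $\tau\sum_i\omega_{\theta_i}$. By Lemma 3 and (4),
$$\rho(A_i)\ge(1-o(1))\tau,\qquad\rho(A_1\oplus\dots\oplus A_d)\le\Big(\frac2\eta+1+o(1)\Big)\tau.$$
We have $(1+\eta)(2+\eta)<2+5\eta$ and $\tau\to0$. So by Corollary 2, $n$ copies of $A_1\oplus\dots\oplus A_d$ are dominated by $G_\mu$ for large $k$. Together they contain $O(k^{1-\eta}\ln k)\le k$ queries.

A filter with overhead $C$ must thus accept every concatenation that uses each $A_i$ at most $n$ times. If its width is at most $k^{\eta/2}$, then Corollary 1 applies for large $k$ and gives
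$$C\ge(1-4\eta-o(1))\frac{\tau dn}{\mu^2}=\Big(\frac{(1-4\eta)(1-3\eta)}{2+5\eta}-o(1)\Big)\ln k.$$
Choose $\eta$ so that the last fraction exceeds $\frac12-\gamma$, and put $\beta=\eta/2$. ∎

## 7 Tight Bounds on Memory

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ for which the following holds. For every $\gamma>0$ there are $\varepsilon_0,\mu_0>0$ such that, for fixed $\varepsilon\in(0,\varepsilon_0]$ and $\mu\ge\mu_0$, all sufficiently large $k$, and all $C\in[1+\gamma,\frac13\ln k]$:*

1. *Some filter with overhead $C$ on $(\mathcal L_\varepsilon,\mu,k)$ has memory at most $c_2\ln^2k/\sqrt{C(C-1)}$.*
2. *Every filter with overhead $C$ on $(\mathcal L_\varepsilon,\mu,k)$ has width $W$ satisfying $\log_2W\ge c_1\ln^2k/\sqrt{C(C-1)}$. The same lower bound holds for its memory.*

**Proof Overview.** The upper bound tracks a geometric grid of Rényi orders. When $C$ is large, about $C/2$ orders share each counter. For the lower bound with $C$ away from $1$, we apply Lemma 1 to well-separated peaks. For $C$ near $1$, we place many shallow bumps on a nearly flat Rényi curve. Convexity allows bumps of height about $C-1$ at relative spacing about $\sqrt{C-1}$.

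We need to convert Rényi bounds into a Gaussian bound. For small queries this is nearly lossless, even under full adaptivity. The proof is in Appendix C.

**Lemma 4.** *For every $\eta>0$ there are $\varepsilon_0,V_0>0$ with the following property. Let $V\ge V_0$. Consider a fully adaptive interaction of bounded length with queries $L_j\in\mathcal L_{\varepsilon_0}$. If $\sum_j\rho_\alpha(L_j)\le V$ on every path and for every $\alpha$, then its PLD is dominated by $G_{\sqrt{(1+\eta)V}}$.*

### 7.1 A Filter on a Grid of Orders

*Proof of Theorem 3, part 1.* Put $\zeta=\min(C-1,1)/10$. Put $g=1$ if $C<4$, and $g=\lfloor C/2\rfloor$ otherwise. Then $(1+\zeta)^3g\le C$.

Take the orders $\alpha_j=2(1+\sqrt\zeta)^j$, from $j=0$ up to the first that exceeds $k$. Divide them into blocks of $g$ orders, allowing the last block to be smaller.

The filter keeps one counter per block. A query $L$ adds $\sum_{j\in\text{block}}\rho_{\alpha_j}(L)$ to that counter, rounded down to a multiple of $\zeta\mu^2/k$. The filter halts if a counter would exceed $g\mu^2$, or if more than $k$ queries other than $\mathrm{Id}$ would be accepted.

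By Proposition 2, it accepts every sequence that Definition 3 requires. For large $k$ and $C\le\frac13\ln k$, its memory is
$$O\Big(\Big(1+\frac{\ln k}{g\sqrt\zeta}\Big)\ln\frac{gk}\zeta\Big)=O\Big(\frac{\ln^2k}{\sqrt{C(C-1)}}\Big).$$

To see that it is free, let $L$ be the composition of any accepted sequence and put $V'=(1+\zeta)g\mu^2$. Each counter loses at most $\zeta\mu^2$ to rounding, so $\rho_{\alpha_j}(L)\le V'$ for all $j$. For $\alpha\in[\alpha_j,\alpha_{j+1}]$, convexity gives
$$\psi_L(\alpha)\le\frac{V'}2\big(\alpha(\alpha-1)+(\alpha-\alpha_j)(\alpha_{j+1}-\alpha)\big)\le(1+\zeta)V'\,\frac{\alpha(\alpha-1)}2.$$
For $\alpha\ge k$, we have $\rho_\alpha(L)\le2\varepsilon\le V'$. For $\alpha\in[\frac12,2]$, applying Proposition 2 to each query gives $\rho_\alpha(L)\le e^{4\varepsilon}V'\le(1+\zeta)V'$. These estimates hold once $\varepsilon_0$ is small and $\mu_0$ is large. Symmetry covers $\alpha<\frac12$.

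Lemma 4 now shows that the filter is free for squared budget $(1+\zeta)^3g\mu^2\le C\mu^2$. Since $\zeta\ge\min(\gamma,1)/10$, the constants $\varepsilon_0$ and $\mu_0$ depend only on $\gamma$. ∎

### 7.2 Lower Bound for Arbitrary Filters

*Proof of Theorem 3, part 2.* For $C\ge\frac1{300}\ln k$, the claim follows from Theorem 2 with $\gamma=1/6$. So assume $C<\frac1{300}\ln k$.

Put $n=\lfloor k^{1/4}\rfloor$. All realizations below use $\ell_j=\ln k$, values $\theta_j\in[k^{1/4},k^{1/3}]$, and $\tau=\Theta(1/n)$. Thus $a_j\to0$ and $k^{-2/3}\le u_j\le k^{-1/2}\ln k$. By Lemma 3, each sequence we use has $O(k^{2/3}\ln k)\le k$ queries, all in $\mathcal L_\varepsilon$.

**Case I: $C\ge9/8$.** Let $d=\lfloor\frac1{12}\ln k\rfloor$ and $\tau=\mu^2/(4n)$. For $i\in[d]$, let $\theta_i=k^{1/4}e^i$ and let $A_i$ realize $\tau\omega_{\theta_i}$. Let $A_S$ be the concatenation of the $A_i$ with $i\in S$.

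By Lemma 3 and (4), for large $k$,
$$\rho_{2\theta_i}(A_i)\ge\tau/2,\qquad\rho(A_{[d]})\le(3+o(1))\tau.$$
By Corollary 2, $n$ copies of $A_{[d]}$ are dominated by $G_\mu$. This gives the acceptance hypothesis of Lemma 1.

Apply that lemma with $\tau/2$ in place of $\tau$, and with
$$\alpha_i=2\theta_i,\qquad b=0,\qquad m=n,\qquad T=\lceil10Cn\rceil,\qquad r=\Big\lfloor\frac d{22C}\Big\rfloor\ge1.$$
Here $V=C\mu^2=4Cn\tau<\frac\tau2(T-m)$, and $dn/T-r\ge d/(22C)\ge1$. Therefore
$$W\ge\frac{(n/d)^{r+1}}{d(8Cnd+1)}.$$
For large $k$, this gives $\ln W\ge\frac r5\ln k=\Omega(\ln^2k/C)$. That suffices, because $\sqrt{C(C-1)}\ge C/3$.

**Case II: $C<9/8$.** Let $\zeta\le1/8$ be the least power of two with $\zeta\ge C-1$. For a given $\gamma$ only finitely many values of $\zeta$ occur, so we treat $\zeta$ as fixed. Define $\lambda\in(1,2]$ by $\zeta=(\lambda-1)^2/(4\lambda)$. Then $\ln\lambda\le\sqrt{8\zeta}$. Set
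$$d=\Big\lfloor\frac{\ln k}{30\ln\lambda}\Big\rfloor,\qquad\theta_j=2k^{1/4}\lambda^j\quad(0\le j\le2d).$$

For $S\subseteq[d]$, define a convex piecewise linear function $g_S$ as follows.

- On $[0,\theta_0]$, it is the positive part of the tangent to $\alpha^2$ at $\theta_0$.
- On $[\theta_0,\theta_{2d}]$, it interpolates $\alpha^2$ linearly at the nodes $\theta_j$, omitting $\theta_{2i-1}$ for each $i\in S$.
- On $[\theta_{2d},\infty)$, it is the tangent to $\alpha^2$ at $\theta_{2d}$.

The chord between nodes $p<p'$ exceeds $\alpha^2$ by $(\alpha-p)(p'-\alpha)$. When $p'=\lambda p$, this is at most $\zeta\alpha^2$. Hence $g_\varnothing(\alpha)\le(1+\zeta)\alpha^2$.

Omitting $\theta_{2i-1}$ adds a tent function supported on $[\theta_{2i-2},\theta_{2i}]$. Its peak is at $\theta_{2i-1}$ and has height $4\zeta\theta_{2i-1}^2$. Since $\lambda\le2$, the tent is at most $16\zeta\alpha^2$. Different tents have disjoint interiors.

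Put $F_S(\alpha)=g_S(\alpha)/\alpha^2$ and $\alpha_i=\theta_{2i-1}$. Then
$$F_S\le4,\qquad F_S(\alpha_i)=1+4\zeta\,\mathbf 1[i\in S].$$
By convexity, $g_S$ is a non-negative combination of the functions $(\alpha-\theta)_+$ at its kinks $\theta$. So $F_S$ is a non-negative combination of at most $2d+2$ curves $\omega_\theta$, with $\theta\in[k^{1/4},k^{1/3}]$.

Let $T=16n$, and define $\tau$ by $\mu^2=\tau T(1+2.25\zeta)$. Let $A_S$ realize $\tau F_S$. If each $i$ lies in at most $n$ of $S_1,\dots,S_T$, then for every $\alpha$ and large $k$,
$$\sum_t\rho_\alpha(A_{S_t})\le\tau\big(T(1+\zeta+o(1))+16\zeta n\big)\le\tau T(1+2.1\zeta).$$
By Lemma 4, this sequence is dominated by $G_\mu$ once $\mu_0$ is large. So the filter accepts it.

For large $k$, we also have
$$\rho_{\alpha_i}(A_S)\ge\tau(1-0.01\zeta)+4\zeta\tau\,\mathbf 1[i\in S].$$
Apply Lemma 1 with $4\zeta\tau$ in place of $\tau$, and with $b=\tau(1-0.01\zeta)$, $m=n$ and $r=\lfloor d/32\rfloor$. Its condition on $V=C\mu^2$ holds because
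$$V\le\tau T(1+\zeta)(1+2.25\zeta)<\tau T(1+3.74\zeta)=bT+4\zeta\tau(T-m).$$
Also $dn/T-r\ge1$ and $V/(4\zeta\tau)\le8n/\zeta$. Therefore
$$W\ge\frac{(n/d)^{r+1}}{d(8nd/\zeta+1)}.$$
For large $k$, this gives $\ln W\ge\frac r5\ln k=\Omega(\ln^2k/\sqrt\zeta)$ with an absolute implied constant. Since $\zeta<2(C-1)$, the claim follows. ∎

**Remark.** Cases I and II use only randomized responses that are run with probability between $1/k$ and $2/k$. The sharp constant in Theorem 2 uses much smaller sampling probabilities.

## 8 Conclusion and Future Directions

For Gaussian guarantees, the GDP residue filter is asymptotically the best residue filter with totally-ordered budgets. This holds on each finite family of GDP queries, and in the worst case over symmetric pure DP queries. Its worst-case overhead is nevertheless logarithmic. For small queries and large budgets, reducing the overhead to a constant above one takes $\Theta(\log^2k)$ bits, and no deterministic filter improves on a grid of Rényi orders by more than a constant factor in memory.

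Our lower bounds use the whole GDP curve. In Theorems 2 and 3 they use Rényi orders polynomial in $k$, which correspond to extremely small $\delta$. They give no lower bound for a single fixed $(\varepsilon,\delta)$ guarantee. They also rely on determinism, since the adversary computes the filter's state. We leave open whether secret randomness saves memory, and what the leading constant in Theorem 3 is.

## A Proofs for Section 5

Let $H_v(t)=h_{G_{\sqrt v}}(e^t)$, and let
$$f_v(t)=(2\pi v)^{-1/2}e^{-(t-v/2)^2/(2v)}$$
be the density of $G_{\sqrt v}$. With $\Phi$ the standard normal distribution function, the usual Gaussian formula and its derivative are
$$H_v(t)=\Phi\Big(\frac{v/2-t}{\sqrt v}\Big)-e^t\,\Phi\Big(\frac{-v/2-t}{\sqrt v}\Big),\qquad\partial_vH_v(t)=\tfrac12f_v(t).\tag{5}$$

*Proof of Lemma 2.* If $\sigma=0$ then $L=\mathrm{Id}$, so assume $\sigma>0$. Put $\Delta=(1+\eta)\sigma$. We must show that $h_{L\oplus G_{\sqrt v}}(e^t)\le H_{v+\Delta}(t)$ for every real $t$. Set
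$$\alpha=\frac tv+\frac12,\qquad p=\frac{\alpha(\alpha-1)}2=\frac{t^2}{2v^2}-\frac18\ge-\frac18.$$
By continuity in $t$, we may assume $p\ne0$.

*The increase caused by $L$.* Let $D(z)=h_L(e^z)-(1-e^z)_+\ge0$. The likelihood ratio $w=dP/dQ$ of $L$ is positive and has $Q$-mean one, and $h_L(x)=\mathbb E_Q[(w-x)_+]$. Expand $w^\alpha$ about $1$ with integral remainder and take expectations. This gives
$$\int e^{(\alpha-1)z}D(z)\,dz=\frac{\mathbb E_Q[w^\alpha]-1}{\alpha(\alpha-1)}=\frac12\int_0^{\rho_\alpha(L)}e^{py}\,dy.$$
Also $f_v(t-z)=f_v(t)e^{(\alpha-1)z-z^2/(2v)}\le f_v(t)e^{(\alpha-1)z}$. Hence
$$h_{L\oplus G_{\sqrt v}}(e^t)-H_v(t)=\int f_v(t-z)D(z)\,dz\le\frac{f_v(t)}2\int_0^\sigma e^{py}\,dy.\tag{6}$$

*The increase in the budget.* By (5),
$$H_{v+\Delta}(t)-H_v(t)=\frac12\int_0^\Delta f_{v+x}(t)\,dx.$$
Substitute $y=xv/(v+x)$. A direct calculation gives
$$f_{v+x}(t)\,dx=f_v(t)\,(1+x/v)^{3/2}e^{-(x-y)/8}e^{py}\,dy.$$
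Here $x-y=x^2/(v+x)\le4\sigma^2/v$. The new upper limit is $\sigma'=\Delta/(1+\Delta/v)$. Since $\Delta/v\le\eta/4$, we have $(1+\eta/2)\sigma\le\sigma'\le2\sigma$.

For $0\le y\le y'\le2\sigma$, the bound $p\ge-1/8$ gives $e^{py'}\ge e^{-\sigma/4}e^{py}$. Put $\xi=\frac\eta2e^{-\sigma/4}$. Then $\int_\sigma^{\sigma'}e^{py}\,dy\ge\xi\int_0^\sigma e^{py}\,dy$, and so
$$H_{v+\Delta}(t)-H_v(t)\ge e^{-\sigma^2/(2v)}(1+\xi)\,\frac{f_v(t)}2\int_0^\sigma e^{py}\,dy.\tag{7}$$
The hypothesis on $v$ gives $\sigma^2/(2v)\le\xi/2\le\ln(1+\xi)$. The right side of (7) is therefore at least the right side of (6). ∎

## B Proofs for Section 6

*Proof of Lemma 3.* First consider one query $J=J_{\ell,a}$, with $\theta=\ell/a\ge\ell\ge4$ and $u=a/(2\theta)$. We claim that for $\alpha\ge\frac12$,
$$\Big|\frac{\rho_\alpha(J)}u-\omega_\theta(\alpha)\Big|\le64\Big(\frac{\omega_\theta(4\alpha)}\ell+e^{-\ell/3}\Big).\tag{8}$$

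**Case I: $\alpha\ge\theta/2$.** Then $\alpha\ge2$, and
$$\max\{1,e^{(\alpha-1)a-\ell}\}\le e^{\psi_J(\alpha)}\le1+e^{\alpha a-\ell}.$$
So $|\psi_J(\alpha)-a(\alpha-\theta)_+|\le1$. Dividing by $u\alpha(\alpha-1)/2$ and using $\omega_\theta(\alpha)\le4\theta/\alpha$,
$$\Big|\frac{\rho_\alpha(J)}u-\omega_\theta(\alpha)\Big|\le\frac{\omega_\theta(\alpha)}{\alpha-1}+\frac{4\theta^2}{\ell\alpha(\alpha-1)}\le\frac{16\theta^2}{\ell\alpha^2}.$$
In this range $\omega_\theta(4\alpha)\ge\theta^2/(4\alpha^2)$, which gives (8).

**Case II: $\frac12\le\alpha<\theta/2$.** Then $\omega_\theta(\alpha)=0$, and $\rho_\alpha(J)=\psi_J''(\xi)$ for some $\xi\in[0,\theta/2]$. Under the tilt by $e^{(\xi-1)Z}$, the atoms at $\pm a$ have total unnormalized weight at most $2e^{-\ell/2}$. The atom at $0$ has weight at least $\frac12$. Hence $\psi_J''(\xi)\le4a^2e^{-\ell/2}$, and
$$\rho_\alpha(J)/u\le8\ell e^{-\ell/2}\le64e^{-\ell/3}.$$

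This proves (8). Now
$$\frac{\rho_\alpha(A)}\tau=\sum_jw_j'\,\frac{\rho_\alpha(J_{\ell_j,a_j})}{u_j},$$
where $w_j'\ge0$ and $0\le w_j-w_j'\le u_j/\tau$. Also $w_j\le F(2\theta_j)\le K$. Summing (8) with weights $w_j'$ gives an error of at most
$$64\Big(\frac{F(4\alpha)}{\ln k}+\frac{NK}{k^{1/3}}\Big).$$
Replacing $w_j'$ by $w_j$ adds at most $N\max_ju_j/\tau$. The bound on the number of queries follows from $w_j\le K$. ∎

## C Proofs for Section 7

We use the following case of the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6]. Suppose $V_i\to\infty$, and random variables $Y_i$ satisfy $V_i^{-1}\ln\mathbb E[e^{\lambda Y_i}]\to\lambda(\lambda+1)/2$ for every real $\lambda$. Then for every $x\le\frac12$,
$$\liminf_i\,V_i^{-1}\ln\mathbb P(Y_i<xV_i)\ge-\tfrac12(\tfrac12-x)^2.\tag{9}$$

*Proof of Lemma 4.* Let $Y$ be the total privacy loss of an interaction of bounded length. Conditioning on the rounds one at a time, as in the analysis of the Rényi filter [FZ21], gives
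$$\mathbb E\exp\Big(\lambda Y-\frac{\lambda(\lambda+1)}2\sum_j\rho_{\lambda+1}(L_j)\Big)=1.\tag{10}$$

Suppose the lemma fails for some $\eta$. Then there is a sequence of interactions with $\varepsilon\to0$ and $V\to\infty$, and a sequence of thresholds $t$, such that their hockey-stick curves satisfy $h(e^t)>H_{(1+\eta)V}(t)$.

Exchanging the two datasets preserves the hypotheses. It replaces $h(x)$ by $xh(1/x)+1-x$ and leaves Gaussian curves unchanged. So we may assume $t\ge0$. Passing to a subsequence, assume $t/V\to x\in[0,\infty]$. Write $I(v)=(t-v/2)^2/(2v)$.

**Case I: $x>\frac12$.** Equation (10) with $\lambda=t/V-\frac12>0$ and Markov's inequality give
$$h(e^t)\le\mathbb P(Y>t)\le e^{-I(V)}.$$
Choose $\eta'\in(0,\eta]$ with $1+\eta'<2x$, and put $V'=(1+\eta')V$. For some constant $c>0$, eventually
$$I'(v)=\frac18-\frac{t^2}{2v^2}\le-c\qquad\text{on }[V,V'].$$
By (5),
$$H_{(1+\eta)V}(t)\ge\frac12\int_{V'-1}^{V'}f_v(t)\,dv\ge\frac{e^{c(\eta'V-1)}}{2\sqrt{2\pi V'}}\,e^{-I(V)}.$$
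This eventually exceeds $e^{-I(V)}$, a contradiction.

**Case II: $x\le\frac12$.** Append a final Gaussian query with squared parameter $V-\sum_j\rho_2(L_j)\ge0$. This can only increase $h$.

For the extended interaction and each fixed $\alpha$, Proposition 2 gives $\sum_j\rho_\alpha(L_j)=(1+o(1))V$, uniformly over paths. By (10), the hypothesis of (9) holds. Applying (9) at points increasing to $x$,
$$1-h(e^t)\ge\mathbb P(Y\le t)\ge\exp\Big(-\frac V2\Big(\big(\tfrac12-x\big)^2+o(1)\Big)\Big).$$

On the other hand, eventually $0\le t\le(1+\eta)V/2$. Formula (5) and the bound $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$ give
$$1-H_{(1+\eta)V}(t)\le2e^{-I((1+\eta)V)}=\exp\Big(-\frac V2\Big(\Big(\frac{\sqrt{1+\eta}}2-\frac x{\sqrt{1+\eta}}\Big)^2+o(1)\Big)\Big).$$
Since
$$\frac{\sqrt{1+\eta}}2-\frac x{\sqrt{1+\eta}}>\frac12-x\ge0,$$
we eventually have $h(e^t)<H_{(1+\eta)V}(t)$. This is again a contradiction. ∎
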